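\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lemp}{\bar{\mathcal{L}}}
\DeclareMathOperator{\dist}{dist}

\title{High-Dimensional Estimation of Structured Signals with\\
Arbitrary Convex Loss Functions and Sub-Gaussian Measurements}
\author{Claude}
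\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a signal in a convex set $K\subset\R^n$ from
non-linear and corrupted observations by minimizing a convex loss. Genzel
bounded the error in terms of the local mean width of $K$ for Gaussian
single-index models and smooth, locally strongly convex losses. We prove such a
bound for \emph{every} convex loss, every sub-Gaussian measurement vector, and
every output rule. The loss enters through the growth of its expectation and an
$L^2\log L$-moment of its slope near the target. No weaker Orlicz norm can
replace this moment. For Gaussian single-index models, and some others, second
moments suffice. Since the slope is measured locally, the bound also gives rates
faster than $m^{-1/2}$ without logarithmic factors. The main tool is a one-sided
contraction principle for convex functions, in which a moment of the derivative
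takes the place of the Lipschitz constant.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that a unit vector $x_0\in\R^n$ is observed through
$y_i=f(\ip{a_i}{x_0})$, $i=1,\dots,m$, with standard Gaussian vectors $a_i$ and
an unknown, possibly random function $f$. Plan and Vershynin \cite{PV} showed
that least squares over a convex set $K$ recovers a multiple $\mu x_0\in K$ of
the signal. Genzel \cite[Thms.~2.3, 2.5, 2.8]{G} extended this to other convex
losses. In his theorem, the error is at most $t$ with high probability if
\begin{equation}\label{eq:old}
 m\gtrsim d_t\qquad\text{and}\qquad
 t\gtrsim\frac{\sigma\sqrt{d_t}+\eta}{\sqrt m}+\eps .
\end{equation}
Here $d_t$ is the effective dimension of $K$ at scale $t$, the numbers
$\sigma^2,\eta^2$ are second moments involving the slope of the loss, and $\eps$
is the level of adversarial noise. The proof rests on \emph{restricted strong
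convexity} (RSC) of the empirical loss. This property is verified for twice
differentiable losses whose second derivative is bounded below on a large box.
Losses without RSC and sub-Gaussian measurements are listed as open directions
in \cite[Sec.~4]{G}.

Beyond Gaussian measurements, two general methods are available. The first uses
RSC or the small-ball method. It is sensitive to the actual noise level, but it
needs the loss itself to be curved. The second uses the contraction principle.
It needs only the \emph{expected} loss to grow, but it pays for the global
Lipschitz constant of the loss. That constant may be infinite, or much larger
than the slopes which occur near the target. This leads to the following
question.
\begin{quote}\itshape
Does a bound like \eqref{eq:old} hold for every convex loss, if both its
curvature and its slope are controlled only on average?
\end{quote}
We show that it does, and we identify the average that is needed.

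\subsection{Observation Model and Mean Width}

\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item The pairs $(a_i,y_i)$, $i=1,\dots,m$, are independent copies of
$(a,y)\in\R^n\times\Y$, where $\Y$ is a measurable space. For some $\tau\ge1$,
\begin{equation}\label{eq:subg}
 \PP\big[|\ip ah|>\tau u\|h\|_2\big]\le2e^{-u^2/2}
 \qquad\text{for all }h\in\R^n,\ u\ge0.
\end{equation}
\item We receive the $a_i$ and labels $\tilde y_1,\dots,\tilde y_m\in\Y$. An
adversary may choose these labels after seeing the whole sample.
\end{enumerate}
The entries of $a$ need not be independent, and $y$ may depend on $a$ in any
way. We fix a convex \emph{signal set} $K\subset\R^n$ and a \emph{target}
$x^*\in K$. In a single-index model, $x^*=\mu x_0$.

The \emph{mean width} of a bounded set $T\subset\R^n$ is
$w(T):=\E\sup_{h\in T}\ip{\mathbf g}{h}$, where $\mathbf g\sim N(0,I_n)$. As in
\cite{PV,G}, the \emph{local effective dimension} at scale $t>0$ is
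\[
 d_t:=w(T_t)^2/t^2,\qquad T_t:=(K-x^*)\cap tB_2^n .
\]
Always $d_t\le n$, and $d_t\le w(K)^2/t^2$ for bounded $K$. If $x^*$ is
$s$-sparse and $K=\|x^*\|_1B_1^n$, then $d_t\lesssim s\log(2n/s)$; see
\cite[Sec.~3.1]{G}.

\subsection{The Estimator}

We study the program
\begin{equation}\label{eq:P}\tag{$P_{\LL,K}$}
 \min_{x\in K}\ \Lemp(x):=\frac1m\sum_{i=1}^m\LL(\ip{a_i}{x},\tilde y_i)
\end{equation}
under a single structural assumption.
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item The loss $\LL\colon\R\times\Y\to\R$ is measurable, and convex in its first
variable.
\end{enumerate}
For a convex function on $\R$, a prime denotes the subgradient of least absolute
value. In particular, $\LL'(v,y)$ is defined everywhere.

Corruptions are measured by their effect on the loss. Let
$\vartheta_i\in[0,\infty]$ be the Lipschitz constant of
$\LL(\cdot,\tilde y_i)-\LL(\cdot,y_i)$, and order these numbers as
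$\vartheta_{(1)}\ge\dots\ge\vartheta_{(m)}$. The \emph{adversarial noise
parameters} are
\begin{equation}\label{eq:eps}
 \eps:=\Big(\frac1m\sum_{i=1}^m\vartheta_i^2\Big)^{1/2},\qquad
 \eps_*:=\frac1m\sum_{i=1}^m\vartheta_{(i)}\sqrt{\log(em/i)} .
\end{equation}
The Cauchy--Schwarz inequality gives $\eps_*\le\sqrt2\,\eps$. In \cite{G},
$\LL'$ is assumed to be $C_{\LL'}$-Lipschitz in $y$. Then
$\vartheta_i\le C_{\LL'}|\tilde y_i-y_i|$, so our $\eps$ is at most $C_{\LL'}$
times the one in \eqref{eq:old}.

\subsection{A First Recovery Guarantee}

We use the Orlicz norm
\[
 \|\xi\|_{L^2\log L}:=\inf\big\{b>0:\ \E[\xi^2\log(e+|\xi|/b)]\le b^2\big\}.
\]
It satisfies $\|\xi\|_{L^2}\le\|\xi\|_{L^2\log L}\le C_r\|\xi\|_{L^r}$ for every
$r>2$. For the indicator of an event of probability $p$, it is of order
$\sqrt{p\log(e/p)}$. Here is a simplified form of our main result.

\begin{theorem}\label{thm:intro}
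Assume (M1), (M2), and (L1). Let $t,\kappa,\sigma>0$ be such that, for $x\in K$,
\begin{align*}
 \|\LL'(\ip ax,y)\|_{L^2\log L}&\le\sigma&&\text{if }\|x-x^*\|_2\le t,\\
 \E\big[\LL(\ip ax,y)-\LL(\ip a{x^*},y)\big]&\ge\kappa t^2
 &&\text{if }\|x-x^*\|_2=t .
\end{align*}
Then the following holds with probability at least $0.99$, where $C$ is a
numerical constant. If
\[
 t>\frac{C\tau}{\kappa}\Big((\sigma+\eps)\sqrt{\frac{d_t+1}{m}}+\eps_*\Big),
\]
then every minimizer $\hat x$ of \eqref{eq:P} satisfies $\|\hat x-x^*\|_2<t$.
\end{theorem}

The loss may have kinks, flat pieces, and superquadratic growth. Both hypotheses
concern expectations at a fixed $x$, so no empirical process has to be analyzed
in order to check them.

\subsection{Contributions and Related Work}

Our main recovery result is Theorem~\ref{thm:main}. It follows from a one-sided
contraction principle, Theorem~\ref{thm:contr}, whose moment condition is
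optimal by Proposition~\ref{prop:sharp}. The version for single-index models,
Theorem~\ref{thm:sim}, contains the guarantee \eqref{eq:old}. To our knowledge,
no earlier mean-width bound covers all convex losses under sub-Gaussian
measurements. The closest results fall into three groups.

\emph{Curved losses.} The RSC approach goes back to Negahban et al.\
\cite{NRWY}. Mendelson \cite{M18} treats locally strongly convex losses by the
small-ball method. For the square loss, arbitrary output rules and non-Gaussian
data are handled in \cite{GKu,GKi}. The papers \cite{M18,GKi} allow heavier tails
for $a$ than we do, but all these results use pointwise curvature of the loss.

\emph{Lipschitz losses.} Alquier, Cottet, and Lecu\'e \cite{ACL} and Chinot,
Lecu\'e, and Lerasle \cite[Thm.~1]{CLL} work with sub-Gaussian classes and a
growth condition on the expected loss. Our growth hypothesis is the local
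Bernstein condition of \cite{CLL}. We replace their Lipschitz constant by a
local moment of the slope. This admits non-Lipschitz losses, and it can improve
the rate for Lipschitz ones: in Example~\ref{ex:edge}, the sample size drops
from $t^{-2\gamma}d_t$ to $t^{-\gamma}d_t$. The hinge loss with Gaussian
measurements was analyzed in \cite{GS20}. A recent contraction principle that is
uniform over Lipschitz functions appears in \cite{BM}.

\emph{Gaussian measurements.} Gordon's comparison theorem gives exact
asymptotics for convex estimators \cite{TAH,Han}. Zhou et al.\ \cite{ZKSSS} use
it to bound the expected Moreau envelope of any continuous loss by the empirical
loss, a complexity term, and a low-dimensional deviation term. Their constants
are sharp, unlike ours. Their theorem requires that $a$ is Gaussian and that $y$
depends on only a few directions of $a$. Proposition~\ref{prop:sharp} shows that
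the sub-Gaussian case behaves differently.

A separate line of work seeks guarantees that hold for all signals at once
\cite{GS23,ABC}. As in \cite{G}, our target is fixed.

Several ideas in the proofs are borrowed. Comparing a loss with an envelope of
it is the approach of \cite{ZKSSS}. Splitting a Rademacher sum into an
$\ell^1$-part and an $\ell^2$-part is classical \cite{MS}, and Mendelson
\cite{M16} used it along a chain to study multiplier processes. Truncating the
chain to obtain moment bounds follows \cite{D}. Self-bounding arguments appear
in \cite{R} and, for smooth losses and with logarithmic factors, in \cite{SST}.
The new step is the choice of a non-quadratic envelope for which a single
chaining bound controls both the smoothed loss and the empirical
$L^2\log L$-moment of its slope.

\subsection{Outline and Notation}

Section~\ref{sec:main} states the main results, and Section~\ref{sec:ex} applies
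them. Section~\ref{sec:concl} lists what remains open. The longer proofs are in
Section~\ref{sec:proofs}.

The letters $C,c$ denote positive numerical constants that may change from line
to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for a two-sided
bound. Any further dependence of constants is stated. The unit ball of $\ell^p$
in $\R^n$ is $B_p^n$. The symbol $g'$ always denotes a standard Gaussian
variable that is independent of everything else.

\section{Main Results}\label{sec:main}

\subsection{Local Model Parameters}

The \emph{excess loss} is the random convex function
\begin{equation}\label{eq:ell}
 \ell(v):=\LL(\ip a{x^*}+v,y)-\LL(\ip a{x^*},y),\qquad v\in\R .
\end{equation}
The logarithm in $L^2\log L$ pays for the dependence between the slope and $a$.
To avoid paying it for independent noise, we let the normalization $b$ be
random.

\begin{definition}\label{def:par}
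A random variable $b>0$, defined jointly with $(a,\ell)$, is \emph{admissible}
if \eqref{eq:subg} holds conditionally on $b$. Fix such a $b$ and put
\[
 V(h):=b^2+\ell'(\ip ah)^2\log\Big(e+\frac{|\ell'(\ip ah)|}{b}\Big).
\]
For $0\in T\subset\R^n$ and $q\ge1$, the \emph{slope parameter} is given by
\[
 \sigma_q(T)^2:=\sup_{h\in T}\E V(h)
 +\Big\|\frac1m\sum_{i=1}^mV_i(0)\Big\|_{L^q},
\]
where the $V_i(0)$ are independent copies of $V(0)$. The \emph{growth parameter}
at scale $t$ is
\[
 \kappa_t:=t^{-2}\inf\{\E\,\ell(\ip ah):\ h\in K-x^*,\ \|h\|_2=t\},
 \qquad\inf\emptyset:=\infty .
\]
\end{definition}

Constants are admissible, as are all positive variables independent of $a$. Note
that $\sigma_1(T)^2\le2\sup_{h\in T}\E V(h)$. Higher moments are needed only at
$h=0$. If $V(0)\le M^2$ almost surely, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
 \sigma_q(T)^2\lesssim\sup_{h\in T}\E V(h)+qM^2/m .
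\end{equation}
The next lemma provides a good choice of $b$.

\begin{lemma}\label{lem:b}
Let $\Psi\colon[0,\infty)\to[0,\infty)$ be non-decreasing with
$b^2:=\E\Psi(2|g'|)^2\in(0,\infty)$. If $\PP[|X|>u]\le2e^{-u^2/2}$ for all
$u\ge0$, then $\E[\Psi(|X|)^2\log(e+\Psi(|X|)/b)]\le Cb^2$.
\end{lemma}

\begin{proof}
We have $b^2\ge\Psi(u)^2\,\PP[|g'|\ge u/2]\ge c\Psi(u)^2e^{-u^2/4}$. Hence the
expectation is at most $Cb^2\,\E[(1+X^2)e^{X^2/4}]\le Cb^2$.
\end{proof}

If $\ell$ is independent of $a$, we may apply the lemma conditionally on $\ell$,
with $X=\ip ah/(\tau t)$. This gives
\begin{equation}\label{eq:indep}
 \sup_{h\in T_t}\E V(h)\lesssim\E b^2\qquad\text{for}\qquad
 b^2:=\E\Big[\sup_{|v|\le2\tau t|g'|}\ell'(v)^2\ \Big|\ \ell\Big].
\end{equation}
If this $b$ can vanish, we add an arbitrarily small constant to it.

\subsection{A Recovery Guarantee without Restricted Strong Convexity}

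\begin{theorem}\label{thm:main}
Assume (M1), (M2), and (L1). Let $t>0$ and $q,u\ge1$, and let $b$ be admissible
with $\sigma_q(T_t)<\infty$. With probability at least $1-2u^{-q}$, the
following holds for all choices of $\tilde y_1,\dots,\tilde y_m$. If
\begin{equation}\label{eq:cond}
 \kappa_t\,t>C\tau u\Big(\big(\sigma_q(T_t)+\eps\big)
 \sqrt{\frac{d_t+q}{m}}+\eps_*\Big),
\end{equation}
then every $x\in K$ with $\Lemp(x)\le\Lemp(x^*)$ satisfies $\|x-x^*\|_2<t$. In
particular, this applies to every minimizer of \eqref{eq:P}.
\end{theorem}

The choice $q=1$ needs the fewest moments. The choice $u=e$ gives failure
probability $2e^{-q}$, with $q$ added to the effective dimension.

\begin{remark}\label{rem:main}
(1) The proof uses \eqref{eq:ell} only as the inequality ``$\le$''. So $\ell$ may
be replaced throughout by a convex minorant that vanishes at $0$. This helps
when the loss grows very fast.

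(2) The natural target is a minimizer of the expected loss on $K$, but any
$x^*\in K$ is allowed. Suppose that
$\E[\ell(\ip ah)-\ell'(0)\ip ah]\ge\kappa t^2$ for $\|h\|_2=t$. Then
$\kappa_tt\ge\kappa t-\|\E[\ell'(0)a]\|_2$. For the square loss, the last term is
the mismatch covariance of \cite{GKu}.

(3) The parameter $\eps$ is multiplied by $\sqrt{(d_t+q)/m}$, so only $\eps_*$
persists as $m$ grows. If a fraction $\rho$ of the labels is altered and
$\vartheta_i\lesssim1$, then $\eps_*\lesssim\rho\sqrt{\log(e/\rho)}$, whereas
\eqref{eq:old} contains $\sqrt\rho$. For particular programs this improvement is
known \cite{DM,GS23}.
\end{remark}

\subsection{A One-Sided Contraction Principle}

The following inequality takes over the role of RSC. It involves no observation
model.

\begin{theorem}\label{thm:contr}
Let $(a_i,\ell_i,b_i)$ be independent copies of $(a,\ell,b)$, where
$\ell\colon\R\to\R$ is any random convex function with $\ell(0)=0$ and $b$ is
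admissible. Let $0\in T\subset tB_2^n$ and $q\ge1$, with $\sigma_q(T)<\infty$.
Then
\[
 \Big\|\sup_{h\in T}\Big(\E\,\ell(\ip ah)
 -\frac1m\sum_{i=1}^m\ell_i(\ip{a_i}h)\Big)\Big\|_{L^q}
 \le C\tau\,\sigma_q(T)\,\frac{w(T)+t\sqrt q}{\sqrt m}.
\]
\end{theorem}

Take $q=1$, a constant $b$, and $t=\sup_{h\in T}\|h\|_2\le\sqrt{2\pi}\,w(T)$. The
theorem then reads
\begin{equation}\label{eq:contr}
 \E\sup_{h\in T}\Big(\E\,\ell(\ip ah)-\frac1m\sum_{i=1}^m\ell_i(\ip{a_i}h)\Big)
 \le C\tau\sup_{h\in T}\|\ell'(\ip ah)\|_{L^2\log L}\,\frac{w(T)}{\sqrt m}.
\end{equation}
The usual contraction principle \cite[Thm.~4.12]{LT} gives this with the
Lipschitz constant of $\ell$ on the right. In \eqref{eq:contr}, the supremum over
$h$ stands \emph{outside} the norm, so no envelope of the slopes is needed. For
$\ell(v)=\pm\xi v$, we obtain a multiplier inequality with $\xi$ depending
arbitrarily on $a$. For sub-Gaussian vectors, it relaxes the assumption
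$\xi\in L^r$, $r>2$, of \cite{M16} to $\xi\in L^2\log L$.

The opposite deviation obeys no such bound. For $\ell(v)=v^2$, $T=B_2^n$,
Gaussian $a$, and $n\gg m$, it is of order $n/m$. The next result shows that the
norm cannot be improved either, even in the recovery statement.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$ and $0<p\le e^{-16}$. Put $K=B_1^n$, $x^*=0$, $t=1$, and
$\tilde y_i=y_i=0$. There are a convex loss and an isotropic vector $a$, which
satisfies \eqref{eq:subg} with a numerical $\tau$, such that the following hold.
\begin{enumerate}[label=(\arabic*)]
\item We have $\kappa_1=\frac p2\sqrt{\log(1/p)}$ and $d_1\lesssim\log n$. For
each $x\in K$, the slope $|\LL'(\ip ax,y)|$ is the indicator of an event of
probability at most $4p$.
\item If $m\le(\log n)/(4p)$, then with probability at least $1-e^{-\sqrt n}$
some minimizer of \eqref{eq:P} has $\|\hat x-x^*\|_2=1$.
\end{enumerate}
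\end{proposition}

In this example, Theorem~\ref{thm:intro} applies once $m\ge C(\log n)/p$. Its
sample size is therefore sharp up to a constant, for all $n$ and $p$. Suppose
that Theorem~\ref{thm:intro} held with the Orlicz norm of another Young function
$\Phi$. Taking $m=\lfloor(\log n)/(4p)\rfloor$ would give
\[
 1/\Phi^{-1}\big(1/(4p)\big)\ge c_\Phi\sqrt{p\log(1/p)}
 \qquad\text{for all small }p .
\]
Hence $\Phi(C_\Phi s)\ge s^2\log s$ for large $s$. We conclude:
\begin{quote}\itshape
Up to equivalence, $L^2\log L$ is the weakest Orlicz norm for which
Theorem~\ref{thm:intro} is true.
\end{quote}

\subsection{Single-Index Models and Anisotropic Measurements}

Under an additional assumption, second moments suffice, and the bound takes the
form \eqref{eq:old}.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em,start=3]
\item We have $y=f(g)$ with $g:=\ip a{x_0}$, where $\|x_0\|_2=1$ and the random
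function $f$ is independent of $a$. The vector $a^\perp:=a-gx_0$ satisfies
\eqref{eq:subg} conditionally on $g$. The target is $x^*=\mu x_0\in K$ for some
$\mu\in\R$.
\end{enumerate}
Standard Gaussian vectors satisfy the condition on $a^\perp$ with $\tau=1$. The
uniform distribution on $\sqrt n\,S^{n-1}$ satisfies it with a numerical $\tau$.
In both cases $\E[a^\perp\mid g]=0$. By Jensen's inequality, projecting $x$ onto
$\R x_0$ then cannot increase the expected loss. This observation of Li and Duan
\cite{LD} explains the choice of target. Define
\[
 \Psi_t:=\sup\{|\ell'(v)|:\ |v|\le t|g|+2\tau t|g'|\},\qquad
 \bar\sigma_t^2:=\E\Psi_t^2,\qquad\bar\eta_t^2:=\E[g^2\Psi_t^2].
\]
Suppose that these are finite for some $t$ and that $\ell$ is almost surely
differentiable at $0$. As $t\to0$, they then converge to the parameters
$\sigma^2=\E\LL'(\mu g,y)^2$ and $\eta^2=\E[g^2\LL'(\mu g,y)^2]$ of \cite{G}.

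\begin{theorem}\label{thm:sim}
Assume (M1)--(M3) and (L1). Let $t>0$ with $\bar\sigma_t,\bar\eta_t<\infty$, and
let $\delta\in(0,1)$. With probability at least $1-\delta$, the conclusion of
Theorem~\ref{thm:main} holds whenever
\[
 \kappa_t\,t>\frac{C\tau}{\delta}
 \Big(\frac{(\bar\sigma_t+\eps)\sqrt{d_t+1}+\bar\eta_t}{\sqrt m}+\eps_*\Big).
\]
Here $\ell$ may be replaced by a convex minorant that vanishes at $0$ and is
determined by $(g,y)$.
\end{theorem}

\begin{remark}
Let $a=\sqrt\Sigma\,a^\circ$ with $\Sigma$ positive definite. Then
$\ip ax=\ip{a^\circ}{\sqrt\Sigma x}$. As in \cite{PV,G}, we may apply our results
to $a^\circ$, $\sqrt\Sigma K$, and $\sqrt\Sigma x^*$. They then bound
$\|\sqrt\Sigma(\hat x-x^*)\|_2$ for the same estimator \eqref{eq:P}.
\end{remark}

\section{Consequences and Examples}\label{sec:ex}

\subsection{Locally Strongly Convex Losses and Lipschitz Losses}

We first derive \eqref{eq:old} under the hypotheses of \cite[Thm.~2.8]{G}. There,
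$a$ is Gaussian and $z:=\LL'(\mu g,y)$ satisfies $\E[zg]=0$. Moreover,
$\LL''\ge c_0>0$ on $(-M,M)\times((-N,N)\cap\Y)$. Here $M\ge32t$, and $M,N$ are so
large that $E:=\{|\mu g|<M/2,\ |y|<N\}$ has probability at least $3/4$; see
\cite[Sec.~5.3]{G}.

Let $H$ be the Huber function with $H(0)=H'(0)=0$ and $H''=\one_{[-M/2,M/2]}$.
Then $v\mapsto zv+c_0\one_EH(v)$ is a convex minorant of the excess loss. For
$\|h\|_2=t$ we have $\E[z\ip ah]=0$ and $\PP[t/10\le|\ip ah|\le16t]\ge0.9$. The
minorant therefore has
\[
 \kappa_t\gtrsim c_0,\qquad\bar\sigma_t\le\sigma+3c_0t,\qquad
 \bar\eta_t\le\eta+4c_0t .
\]
We may assume that $K-x^*$ contains a vector of norm $t$, so that
$d_t\ge1/(2\pi)$. If $m\ge C\delta^{-2}d_t$, the terms containing $c_0t$ are
absorbed by $\kappa_tt$. Theorem~\ref{thm:sim} now gives \eqref{eq:old}, with
constants depending on $\delta$, $c_0$, and $C_{\LL'}$.

Next, let $\LL$ be $\Lambda$-Lipschitz in its first variable, and let $\eps=0$.
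With $b=\Lambda$ we have $\sigma_q(T_t)\le3\Lambda$ for all $q$. Suppose that
$\kappa_tt\ge C\tau\Lambda\sqrt{(d_t+1)/m}$. Theorem~\ref{thm:main} with $u=e$
and $q=cm\kappa_t^2t^2/(\tau\Lambda)^2$ gives error less than $t$ with
probability at least $1-2e^{-q}$. This is the estimation bound of
\cite[Thm.~1]{CLL} for linear classes.

\subsection{Curvature Created by Averaging}

The expected loss can be curved even if $\LL''=0$ almost everywhere. In a noisy
Gaussian single-index model, this happens whenever the loss determines a
non-zero scaling factor.

\begin{proposition}\label{prop:curv}
Assume (M3) and (L1), with $a\sim N(0,I_n)$ and
$\bar\sigma_{t_1},\bar\eta_{t_1}<\infty$ for some $t_1>0$. Suppose the following.
\begin{enumerate}[label=(\arabic*)]
\item The pair $(g,y)$ has a density with respect to $dg\otimes\nu$, for a
$\sigma$-finite measure $\nu$ on $\Y$. On each strip $\{|g|\le r\}$, this density
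is bounded below by a positive measurable function of $y$.
\item We have $\mu\ne0$, and $\E\,\ell(\alpha g)>0$ for all small $\alpha\ne0$.
That is, $\mu x_0$ strictly minimizes the expected loss on $\R x_0$.
\end{enumerate}
Then there are $\kappa,t_0>0$, independent of $n$, $K$, and $x_0$, such that
$\kappa_t\ge\kappa$ for all $t\le t_0$.
\end{proposition}

Condition (1) holds for one-bit observations with random bit flips. It also
holds for any locally bounded link with additive Gaussian noise. In these
models, Theorem~\ref{thm:sim} gives the rate $\sqrt{(d_t+1)/m}$ for every convex
loss that satisfies (2) and has finite moments
$\bar\sigma_{t_1},\bar\eta_{t_1}$. This answers the question in
\cite[Sec.~4]{G} about losses without RSC for such models. A similar statement
holds for non-Gaussian regression.

\begin{example}[Arbitrary residual losses]
Let $a$ be centered, isotropic, and sub-Gaussian, and let $y=\ip a{x^*}+z$. Let
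$z$ be independent of $a$, with a density bounded below on compact sets. Take
$\LL(v,y)=\varrho(v-y)$, where $\varrho$ is any non-affine convex function with
\[
 \E\sup_{|v|\le2\tau|g'|}\varrho'(v-z)^2<\infty .
\]
The second derivative of $v\mapsto\E\,\ell(v)$ is the convolution of the non-zero
measure $\varrho''$ with the noise density. It is therefore at least some
$c_0>0$ on $[-1,1]$. Since $\E a=0$, we get
$\E\,\ell(\ip ah)\ge\frac{c_0}2\E\min\{\ip ah^2,1\}$. The Paley--Zygmund
inequality gives
\begin{equation}\label{eq:PZ}
 \PP\big[|\ip ah|\ge\|h\|_2/2\big]\ge c\tau^{-4}.
\end{equation}
So $\kappa_t$ is bounded below for $t\le1$, and $\sigma_1(T_t)$ is bounded above
by \eqref{eq:indep}. Without adversarial noise, accuracy $t\le1$ is reached with
probability $0.99$ once $m\ge C't^{-2}(d_t+1)$. The constant $C'$ depends only on
$\tau$, $\varrho$, and the law of $z$.
\end{example}

\subsection{Rates Faster than $m^{-1/2}$}

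If the slope vanishes at the target, then $\sigma_q(T_t)$ can shrink with $t$,
and the rate improves.

\begin{example}[Bounded noise]\label{ex:edge}
Let $a$ be isotropic and sub-Gaussian, and let $\tilde y=y=\ip a{x^*}+z$. Let
$z\in[-1,1]$ be symmetric and independent of $a$. Suppose that, for some
$\gamma>0$,
\[
 \PP[|z|>1-r]\asymp r^\gamma,\qquad0<r\le1 .
\]
Consider $\LL(v,y)=(|v-y|-1)_+^k$ with $k\ge1$. This loss is flat around the
diagonal $v=y$, and it is not Lipschitz if $k>1$. In this example, constants may
depend on $\tau$, $k$, and the law of $z$. Let $t\le1$.

Fix $h$ with $\|h\|_2=t$. By \eqref{eq:PZ}, with probability at least
$ct^\gamma$ we have $|\ip ah|\ge t/2$ and $|z|>1-t/4$, with $\ip ah$ and $z$ of
opposite signs. Then $\ell(\ip ah)\ge(t/4)^k$. Hence
$\kappa_t\gtrsim t^{k+\gamma-2}$.

On the other hand, $|\ell'(v)|\le k|v|^{k-1}\one\{|v|>1-|z|\}$. The variable $b$
in \eqref{eq:indep} thus satisfies $V(0)=b^2\lesssim t^{2k-2}$ and
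$\E b^2\lesssim t^{2k-2+\gamma}$. By \eqref{eq:bern},
$\sigma_q(T_t)^2\lesssim t^{2k-2}(t^\gamma+q/m)$. Theorem~\ref{thm:main} shows
that
\begin{equation}\label{eq:fast}
 m\ge Ct^{-\gamma}(d_t+q)
\end{equation}
implies $\|\hat x-x^*\|_2<t$ for all minimizers, with probability at least
$1-2e^{-q}$. For comparison, the Lipschitz bound for $k=1$ requires
$m\gtrsim t^{-2\gamma}d_t$, and the Lasso bound requires $m\gtrsim t^{-2}d_t$.

Uniform noise, which arises in dithered quantization, has $\gamma=1$. Fast rates
for that case are known in related settings; see \cite{JMPS,YN}. For a subspace
$K$ of dimension $d\ge4$, \eqref{eq:fast} gives error $O(d/m)$, and no estimator
does better. To see this, choose $2^d$ points of $K\cap tB_2^n$ at mutual
distance greater than $t/2$. Let $Q$ have density
$(2+2t)^{-1}\exp(-(|y|-1)_+/t)$. The Kullback--Leibler divergence of the law of
$v+z$ from $Q$ is at most $t+v^2/(4t)$. Each observation therefore carries
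information at most $5t/4$. With $t=d/(8m)$, Fano's inequality forces an error of
at least $t/4$ with probability at least $1/2$ at one of these points.
\end{example}

\section{Conclusion and Outlook}\label{sec:concl}

For sub-Gaussian measurements, the error of \eqref{eq:P} is controlled by the
local mean width, the growth of the expected loss, and a moment of the slope.
Convexity is the only structural property of the loss that is used. The
following points are not settled here.
\begin{itemize}
\item \emph{Heavier tails.} Lemma~\ref{lem:dec} compares the marginals of $a$
with Gaussian variables. We do not know the right analogue of
Theorem~\ref{thm:contr} for log-concave or heavy-tailed vectors.
\item \emph{Bias.} For general sub-Gaussian $a$, the minimizer of the expected
loss need not be parallel to $x_0$, and $x_0$ need not be identifiable
\cite{ALPV}. Remark~\ref{rem:main}(2) isolates the resulting error, but it has to
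be estimated in each model.
\item \emph{Several indices.} Lemma~\ref{lem:smooth} uses the order of the real
line. Losses with vector-valued predictions require an additional argument.
\end{itemize}

\section{Proofs of the Main Results}\label{sec:proofs}

We write $P$ for the expectation over one observation and $P_m$ for the
empirical mean. Given $0\in T\subset tB_2^n$ and $q\ge1$, we put
\[
 W:=w(T)+t\sqrt q,\qquad Z(T):=\sup_{h\in T}(P-P_m)\,\ell(\ip ah)\ge0 .
\]

\subsection{Proofs of Theorems \ref{thm:intro} and \ref{thm:main}}

The adversarial noise is handled by the following lemma, which is proved at the
end of Subsection~\ref{sec:contr}.

\begin{lemma}\label{lem:adv}
Assume (M1). There is a random variable $U_0$ with $\|U_0\|_{L^q}\le C$ such that
\[
 \frac1m\sum_{i=1}^m\vartheta_i|\ip{a_i}h|
 \le\tau U_0\Big(t\eps_*+\frac{\eps W}{\sqrt m}\Big)
\]
for all $h\in T$ and $\vartheta\in[0,\infty)^m$, with $\eps,\eps_*$ given by
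\eqref{eq:eps}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=T_t$, so that $W\le t\sqrt{2(d_t+q)}$. By the definition of
$\vartheta_i$, every $h\in T_t$ satisfies
\begin{equation}\label{eq:basic}
\begin{split}
 \Lemp(x^*+h)-\Lemp(x^*)
 &\ge P_m\ell(\ip ah)-\frac1m\sum_{i=1}^m\vartheta_i|\ip{a_i}h|\\
 &\ge P\ell(\ip ah)-Z(T_t)-\tau U_0\Big(t\eps_*+\frac{\eps W}{\sqrt m}\Big).
\end{split}
\end{equation}
By Theorem~\ref{thm:contr}, Lemma~\ref{lem:adv}, and Markov's inequality, with
probability at least $1-2u^{-q}$ we have
\[
 Z(T_t)\le C\tau u\,\sigma_q(T_t)W/\sqrt m\qquad\text{and}\qquad U_0\le Cu .
\]
This event does not depend on $\tilde y$. On it, \eqref{eq:cond} makes the
right-hand side of \eqref{eq:basic} positive for all $h\in T_t$ with
$\|h\|_2=t$.

Suppose that $x\in K$ has $\Lemp(x)\le\Lemp(x^*)$ and $\|x-x^*\|_2\ge t$. By
convexity, $h:=t(x-x^*)/\|x-x^*\|_2$ belongs to $T_t$ and satisfies
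$\Lemp(x^*+h)\le\Lemp(x^*)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
With $b=\sigma$ we have $\E V(h)\le2\sigma^2$ on $T_t$, so
$\sigma_1(T_t)\le2\sigma$. Apply Theorem~\ref{thm:main} with $q=1$ and $u=200$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contr}}\label{sec:contr}

Replacing $(a,T,t)$ by $(a/\tau,\tau T,\tau t)$, we assume $\tau=1$ throughout
this subsection. Let $\zeta_1,\dots,\zeta_m$ be independent uniform signs,
independent of the sample. We use three classical facts.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lem.~6.3]{LT}. For finitely many integrable
functions $f$ of one observation, with values $f_i$ on the sample,
$\|\max_f m|(P_m-P)f|\|_{L^q}\le2\|\max_f|\sum_i\zeta_if_i|\|_{L^q}$.
\item \emph{Gaussian concentration} \cite[Sec.~1.1]{LT}. A $1$-Lipschitz function
of a standard Gaussian vector exceeds its median by more than $u$ with
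probability at most $e^{-u^2/2}$.
\item \emph{The majorizing measure theorem} \cite[Thm.~2.4.1]{T}. A finite set
$T\subset\R^n$ has subsets $A_s$, $s\ge0$, with $|A_s|\le2^{2^s}$ and
$\sum_{s\ge0}2^{s/2}\dist(h,A_s)\le Cw(T)$ for all $h\in T$. We may take $A_s=T$
for large $s$.
\end{itemize}

The proof rests on two lemmas. The first replaces $\ell$ by a smooth minorant
$F$. The important point is that the integrand $G$ of the slope parameter of $F$
obeys the same increment bound as $F$, up to a factor.

\begin{lemma}\label{lem:smooth}
Let $\ell\colon\R\to\R$ be convex, and let $b,\lambda>0$. Put
$J(s):=s\log(e+|s|/b)$ and
\[
 \Theta(r):=\int_0^rJ^{-1}(s/\lambda)\,ds,\qquad
 F(v):=\min_{r\in\R}\{\ell(v-r)+\Theta(r)\}.
\]
Then $F$ is convex and differentiable. With $\varphi:=F'$ and
$G:=\varphi J(\varphi)$, the following hold for all $v,\bar v\in\R$.
\begin{enumerate}[label=(\arabic*)]
\item $|\varphi(v)|\le|\ell'(v)|$, and $\varphi$ is $\lambda^{-1}$-Lipschitz.
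\item $0\le\ell(v)-F(v)\le\lambda\,\ell'(v)J(\ell'(v))$.
\item Both $H=F$ and $H=\frac\lambda2G$ satisfy
\begin{equation}\label{eq:incr}
 |H(v)-H(\bar v)|\le\max\{|\varphi(v)|,|\varphi(\bar v)|\}\,|v-\bar v| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $T$ be finite. Let $(H_i,\varphi_i)$, $i=1,\dots,m$, be pairs of functions
that satisfy \eqref{eq:incr}. They may depend on the sample, but not on the
signs. Put
\begin{equation}\label{eq:N}
 N:=\max_{h\in T}\sum_{i=1}^m\Big[b_i^2+\varphi_i(\ip{a_i}h)^2
 \log\Big(e+\frac{|\varphi_i(\ip{a_i}h)|}{b_i}\Big)\Big].
\end{equation}
Then
\[
 \Big\|\max_{h\in T}\Big|\sum_{i=1}^m\zeta_i
 \big(H_i(\ip{a_i}h)-H_i(0)\big)\Big|\Big\|_{L^q}\le CW\|N\|_{L^q}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
Write $\sigma:=\sigma_q(T)$.

(1) \emph{Reduction to finite sets.} Convexity gives
$|\ell(v)-\ell(\bar v)|\le(|\ell'(v)|+|\ell'(\bar v)|)|v-\bar v|$. By the
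Cauchy--Schwarz inequality, $h\mapsto P\ell(\ip ah)$ is finite and Lipschitz on
$T$. Thus $Z(T)$ is a supremum over a countable dense subset. By monotone
convergence, we may assume that $T$ is finite and contains $0$.

(2) \emph{Smoothing.} Set
\[
 \lambda:=\frac{W}{\sigma\sqrt m},
\]
and apply Lemma~\ref{lem:smooth} to $(\ell,b)$ and to each $(\ell_i,b_i)$. Let
$D:=\ell-F\ge0$. Write $F_h:=F(\ip ah)$, and define $G_h$ and $D_h$ in the same
way. Parts (1) and (2) of the lemma give
\begin{equation}\label{eq:dom}
 b^2+G_h\le V(h),\qquad D_h\le\lambda V(h).
\end{equation}
Since $\ell(0)=0$, we have $\ell(\ip ah)=(F_h-F_0)+D_h-D_0$. Dropping the
non-positive terms $-P_mD_h$ and $-PD_0$ gives
\[
 (P-P_m)\ell(\ip ah)\le(P-P_m)(F_h-F_0)+\lambda PV(h)+\lambda P_mV(0).
\]
This is where the argument is one-sided. Define $N$ by \eqref{eq:N} with
$\varphi_i=F_i'$. Symmetrization and Lemma~\ref{lem:chain} with $H_i=F_i$ yield
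\begin{equation}\label{eq:Z}
 \|Z(T)\|_{L^q}\le\frac{CW}{m}\|N\|_{L^q}^{1/2}+\lambda\sigma^2 .
\end{equation}

(3) \emph{Bounding $N$.} First, $\|N\|_{L^q}$ is finite. Indeed,
Lemma~\ref{lem:smooth} gives
\[
 G(v)\le G(0)+\frac2\lambda\Big(|\varphi(0)|+\frac{|v|}\lambda\Big)|v|
 \le2G(0)+\frac{3v^2}{\lambda^2},
\]
while $V(0)\in L^q$, the vector $a$ is sub-Gaussian, and $T$ is finite. Next,
since $G_0\ge0$,
\[
 \frac Nm=\max_{h\in T}P_m(b^2+G_h)
 \le P_m(b^2+G_0)+\max_{h\in T}PG_h+\max_{h\in T}|(P_m-P)(G_h-G_0)| .
\]
By \eqref{eq:dom}, the first two terms together have $L^q$-norm at most
$\sigma^2$. For the third, we use symmetrization and Lemma~\ref{lem:chain} with
$H_i=\frac\lambda2G_i$. The functions $\varphi_i$ are unchanged, so the same $N$
appears:
\[
 \|N\|_{L^q}\le m\sigma^2+\frac{CW}\lambda\|N\|_{L^q}^{1/2}
 =m\sigma^2+C\sigma\sqrt m\,\|N\|_{L^q}^{1/2}.
\]
Hence $\|N\|_{L^q}\le Cm\sigma^2$. Inserting this into \eqref{eq:Z} gives
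$\|Z(T)\|_{L^q}\le C\sigma W/\sqrt m$.
\end{proof}

We now prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $J$ is an odd $C^1$-bijection of $\R$ with
\begin{equation}\label{eq:J}
 J'(s)\ge\log(e+|s|/b)\ge1 .
\end{equation}
So $\Theta$ is non-negative, strictly convex, differentiable, and superlinear.
Since $\ell$ has an affine minorant, the minimum defining $F(v)$ is attained at a
unique point $r(v)$. As an infimal convolution of convex functions, $F$ is
convex. The differentiable function
$\bar v\mapsto\ell(v-r(v))+\Theta(r(v)+\bar v-v)$ touches $F$ from above at $v$.
Thus $F$ is differentiable, and $\varphi(v)=\Theta'(r(v))$. Together with the
optimality of $r(v)$, this gives
\begin{equation}\label{eq:res}
 r(v)=\lambda J(\varphi(v)),\qquad\varphi(v)\in\partial\ell(v-r(v)).
\end{equation}

If $\varphi(v)>0$, then $r(v)>0$, and monotonicity of $\partial\ell$ gives
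$\ell'(v)\ge\varphi(v)$. The case $\varphi(v)<0$ is symmetric. Hence
$|\varphi|\le|\ell'|$. If $\varphi(v)<\varphi(\bar v)$, then \eqref{eq:res} gives
both $r(v)<r(\bar v)$ and $v-r(v)\le\bar v-r(\bar v)$. Therefore
\begin{equation}\label{eq:Jlip}
 \lambda|J(\varphi(v))-J(\varphi(\bar v))|\le|v-\bar v|
 \qquad\text{for all }v,\bar v .
\end{equation}
With \eqref{eq:J}, this completes (1).

Taking $r=0$ shows that $F\le\ell$. By convexity and (1),
\[
 \ell(v)-F(v)\le\ell(v)-\ell(v-r(v))\le|\ell'(v)|\,|r(v)|
 \le\lambda\,\ell'(v)J(\ell'(v)).
\]
This is (2).

For $H=F$, \eqref{eq:incr} follows from the mean value theorem, since $\varphi$
is monotone. By \eqref{eq:J}, $|(sJ(s))'|\le|J(s)|+|s|J'(s)\le2|s|J'(s)$.
Integrating from $\varphi(v)$ to $\varphi(\bar v)$ gives
\[
 |G(v)-G(\bar v)|\le2\max\{|\varphi(v)|,|\varphi(\bar v)|\}\,
 |J(\varphi(v))-J(\varphi(\bar v))| .
\]
Now \eqref{eq:Jlip} completes (3).
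\end{proof}

Lemmas~\ref{lem:adv} and~\ref{lem:chain} both use the following decomposition.

\begin{lemma}\label{lem:dec}
For numbers $b_1,\dots,b_m>0$, let
\[
 \B:=\Big\{z\in\R^m:\ \sum_ib_i^2e^{z_i^2/8}\le8\sum_ib_i^2\Big\}.
\]
\begin{enumerate}[label=(\arabic*)]
\item If $X\in\R^m$ has independent entries with $\PP[|X_i|>u]\le2e^{-u^2/2}$ for
all $u\ge0$, then $\PP[\dist(X,\B)>u]\le e^{-u^2/2}$ for all $u\ge0$.
\item For $z\in\B$ and $r\in[0,\infty)^m$, we have
$\sum_ir_i^2z_i^2\le C\sum_i[b_i^2+r_i^2\log(e+r_i/b_i)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $v\ge0$,
\[
 \PP[|X_i|>2+v]\le2e^{-(2+v)^2/2}\le\sqrt{2/\pi}\,e^{-(1+v)^2/2}\le\PP[|g'|>v].
\]
So we can couple $X$ with independent standard Gaussians $g_i'$ such that
$|X_i|\le\hat X_i:=2+|g_i'|$ for all $i$. The set $\B$ is compact and convex. It
is stable under changing signs and under decreasing the absolute values of
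coordinates. Hence $\dist(X,\B)\le\dist(\hat X,\B)$.

We have $\E e^{\hat X_i^2/8}\le e\,\E e^{(g')^2/4}=e\sqrt2<4$. By Markov's
inequality, $\PP[\hat X\in\B]>1/2$. Thus $\dist(\hat X,\B)$ is a $1$-Lipschitz
function of $(g_i')$ with median $0$, and Gaussian concentration applies.

(2) If $z_i^2>32\log(e+r_i/b_i)$, then $r_i\le b_ie^{z_i^2/32}$, and so
$r_i^2z_i^2\le16b_i^2e^{z_i^2/8}$. In all cases,
$r_i^2z_i^2\le32r_i^2\log(e+r_i/b_i)+16b_i^2e^{z_i^2/8}$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(1) \emph{The chain.} Let $s_0\ge0$ be the least integer with
$2^{s_0}\ge W^2/t^2$. Then $2^{s_0}\ge q$ and $2^{s_0/2}t\le\sqrt2\,W$. For
$s\ge s_0$, let $\pi_sh$ be a point of $A_s$ nearest to $h$, and put
$\pi_{s_0-1}h:=0$. The majorizing measure theorem gives
\begin{equation}\label{eq:links}
 \sum_{s\ge s_0}2^{s/2}\|\pi_sh-\pi_{s-1}h\|_2\le CW
 \qquad\text{for all }h\in T .
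\end{equation}
A \emph{link of level $s$} is a pair $(\pi_sh,\pi_{s-1}h)$ of distinct points.
The links are deterministic, and there are at most $2^{2^{s+1}}$ of level $s$.

(2) \emph{One link.} Fix a link $(h,\bar h)$, and put $\Delta:=\|h-\bar h\|_2$ and
\[
 X_i:=\frac{\ip{a_i}{h-\bar h}}\Delta,\qquad
 Q_i:=\frac{H_i(\ip{a_i}h)-H_i(\ip{a_i}{\bar h})}\Delta .
\]
Let $r_i$ be the larger of $|\varphi_i(\ip{a_i}h)|$ and
$|\varphi_i(\ip{a_i}{\bar h})|$. By \eqref{eq:incr} and \eqref{eq:N},
\[
 |Q_i|\le r_i|X_i|,\qquad
 \|r\|_2^2\le\sum_i\big[b_i^2+r_i^2\log(e+r_i/b_i)\big]\le2N .
\]
Let $z$ be the point of $\B$ nearest to $X$, and let $R:=\|X-z\|_2$. Since $b$ is
admissible, Lemma~\ref{lem:dec}(1) applies conditionally on $b_1,\dots,b_m$. So
$\PP[R>u]\le e^{-u^2/2}$.

Let $Q_i^\circ$ be $Q_i$ clipped to the interval $[-r_i|z_i|,r_i|z_i|]$. Then
$|Q_i-Q_i^\circ|\le r_i|X_i-z_i|$. The Cauchy--Schwarz inequality and
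Lemma~\ref{lem:dec}(2) give
\[
 \|Q-Q^\circ\|_1\le R\sqrt{2N},\qquad\|Q^\circ\|_2\le C\sqrt N .
\]
Put $R^\circ:=|\sum_i\zeta_iQ_i^\circ|/\|Q^\circ\|_2$, with $0/0:=0$. Hoeffding's
inequality, applied conditionally on the sample, gives
$\PP[R^\circ>u]\le2e^{-u^2/2}$. We have shown that
\begin{equation}\label{eq:onelink}
 \Big|\sum_i\zeta_i\big(H_i(\ip{a_i}h)-H_i(\ip{a_i}{\bar h})\big)\Big|
 \le C(R+R^\circ)\sqrt N\,\|h-\bar h\|_2 .
\end{equation}

(3) \emph{All links.} Let $U$ be the maximum of $2^{-s/2}(R+R^\circ)$ over all
$s\ge s_0$ and all links of level $s$. For $u\ge5$,
\[
 \PP[U>u]\le3\sum_{s\ge s_0}2^{2^{s+1}}e^{-2^su^2/8}
 \le6e^{-2^{s_0}u^2/16}\le6e^{-qu^2/16}.
\]
Integrating gives $\|U\|_{L^{2q}}\le C$. Sum \eqref{eq:onelink} along the chain of
$h$ and use \eqref{eq:links}. The maximum in the lemma is then at most
$CWU\sqrt N$. Finally, H\"older's inequality gives
$\|U\sqrt N\|_{L^q}\le\|U\|_{L^{2q}}\|N\|_{L^q}^{1/2}$.
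\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Let $U_0$ be the least constant for which the inequality holds. By monotone
convergence, we may assume that $T$ is finite. Use the chain above with
$b_i=1$, and let $U$ be the maximum of $2^{-s/2}R$ over all links. Again
$\|U\|_{L^q}\le C$.

If $z\in\B$, the $i$-th largest of the numbers $|z_j|$ is at most
$\sqrt{8\log(8m/i)}$. By the rearrangement inequality, a link of level $s$
satisfies
\[
 \frac1m\sum_i\vartheta_i|X_i|
 \le\frac1m\sum_i\vartheta_i|z_i|+\frac{\|\vartheta\|_2R}{m}
 \le C\eps_*+\frac{\eps\,2^{s/2}U}{\sqrt m}.
\]
By \eqref{eq:links}, $\sum_s\|\pi_sh-\pi_{s-1}h\|_2\le C2^{-s_0/2}W\le Ct$.
Multiply the last display by the length of the link and sum along the chain.
This gives $U_0\le C(1+U)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}

Put $\omega_0:=\sqrt{d_t+1}$. It suffices to prove
\begin{equation}\label{eq:simZ}
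 \E Z(T_t)\le C\tau t\,\frac{\bar\sigma_t\omega_0+\bar\eta_t}{\sqrt m}.
\end{equation}
The theorem then follows from \eqref{eq:basic}, Lemma~\ref{lem:adv} with $q=1$,
and Markov's inequality, as before.

(1) \emph{Conditioning.} Given $(g,y)$, the function $\ell$ is fixed and
$a^\perp$ satisfies \eqref{eq:subg}. Let
\[
 \Psi(u):=\sup\{|\ell'(v)|:\ |v|\le t|g|+\tau tu\},\qquad
 b_0^2:=\E[\Psi(2|g'|)^2\mid g,y].
\]
Then $\E b_0^2=\bar\sigma_t^2$ and $\E[g^2b_0^2]=\bar\eta_t^2$. We may assume
$b_0>0$: otherwise add a constant to $\Psi$, and let it tend to $0$ at the end.
For $h\in T_t$, we have $|\ell'(\ip ah)|\le\Psi(|X|)$ with
$X:=\ip{a^\perp}h/(\tau t)$. Lemma~\ref{lem:b} gives
\begin{equation}\label{eq:condV}
 \E\big[b_0^2+\ell'(\ip ah)^2\log(e+|\ell'(\ip ah)|/b_0)\ \big|\ g,y\big]
 \le Cb_0^2 .
\end{equation}

(2) \emph{Rescaling.} The variable $b_0$ need not be admissible, because it
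depends on $g$. We therefore shrink $a$ in the direction $x_0$. For
$\omega\in(0,1]$, put $\chi:=1+\omega|g|$ and
\[
 \tilde a:=\frac{\omega gx_0+a^\perp}{\chi},\qquad
 \tilde\ell(v):=\ell(\chi v),\qquad\tilde b:=\chi b_0,\qquad
 \tilde h:=h+(\omega^{-1}-1)\ip h{x_0}x_0 .
\]
Then $\tilde\ell(\ip{\tilde a}{\tilde h})=\ell(\ip ah)$. For $v\in\R^n$, we have
$|\ip{\tilde a}v|\le\|v\|_2+|\ip{a^\perp}v|$. So $\tilde a$ satisfies
\eqref{eq:subg} with constant $2\tau$ conditionally on $(g,y)$, and hence
conditionally on $\tilde b$.

The set $\tilde T:=\{\tilde h:h\in T_t\}$ lies in $(t/\omega)B_2^n$, and
$w(\tilde T)\le t\omega_0+t/\omega$. Both the slope and $b_0$ have been multiplied
by $\chi$. So \eqref{eq:condV} shows that the slope parameter of the rescaled
problem satisfies
\[
 \sigma_1(\tilde T)\le C\|\chi b_0\|_{L^2}\le C(\bar\sigma_t+\omega\bar\eta_t).
\]
Theorem~\ref{thm:contr} now gives
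\[
 \E Z(T_t)\le\frac{C\tau t}{\sqrt m}\,
 (\bar\sigma_t+\omega\bar\eta_t)(\omega_0+\omega^{-1}).
\]
Choose $\omega^2:=\min\{1,\bar\sigma_t/(\bar\eta_t\omega_0)\}$. If $\omega<1$, the
product of the two brackets equals
$\bar\sigma_t\omega_0+\bar\eta_t+2\sqrt{\bar\sigma_t\omega_0\bar\eta_t}$, which is
at most $2(\bar\sigma_t\omega_0+\bar\eta_t)$. If $\omega=1$, then
$\bar\eta_t\le\bar\sigma_t$, and the product is at most $4\bar\sigma_t\omega_0$.
This proves \eqref{eq:simZ}.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $M:=\sqrt{\log(1/p)}\ge4$ and $\LL(v,y):=(|v-y|-M/2)_+$. Let the entries
$a^{(j)}$ of $a$ be independent and symmetric. Their absolute value is $M$ with
probability $p$, and $\sqrt{(1-pM^2)/(1-p)}\le1$ otherwise. Then $a$ is isotropic
and $\E\exp((a^{(j)})^2)\le1+e$. By independence and symmetry, \eqref{eq:subg}
holds with a numerical $\tau$.

(1) The only unit vectors in $B_1^n$ are the signed coordinate vectors. The
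expected loss at each of them is $pM/2$, which gives $\kappa_1$. Also,
$d_1=w(B_1^n)^2\le2\log(2n)$. The slope at $x\in B_1^n$ is
$\one\{|\ip ax|>M/2\}$. Since
\[
 |\ip ax|\le1+M\sum_j|x_j|\one\{|a^{(j)}|=M\},
\]
the slope vanishes unless the last sum exceeds $1/4$. By Markov's inequality,
this has probability at most $4p$.

(2) Suppose that $|a_i^{(j)}|\le1$ for all $i$. Then the $j$-th coordinate vector
has zero empirical loss, so it is a minimizer. For each $j$, this happens with
probability $(1-p)^m\ge e^{-2pm}\ge n^{-1/2}$. These $n$ events are independent,
so the probability that none occurs is at most $e^{-\sqrt n}$.\qed

\subsection{Proof of Proposition \ref{prop:curv}}

Let $t\le t_0:=\min\{1,t_1,|\mu|/2\}$ and $\|h\|_2=t$. Jointly with $(g,y)$, the
variable $\ip ah$ is distributed as $X:=\alpha g+\beta g'$, where
$\alpha^2+\beta^2=t^2$.

For each $y$, the function $\LL(\cdot,y)$ has at most countably many kinks. Since
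$(g,y)$ has a density and $\mu\ne0$, the function $\ell$ is almost surely
differentiable at $0$. Assumption (2) and dominated convergence give
$\E[\ell'(0)g]=0$. Hence $\E[\ell'(0)X]=0$. Let the non-negative measure
$\Lambda_y$ be the distributional second derivative of $\LL(\cdot,y)$. By
Taylor's formula,
\begin{equation}\label{eq:taylor}
 \E\,\ell(X)=\E\int|\mu g+X-v|\,
 \one\{v\text{ lies strictly between }\mu g\text{ and }\mu g+X\}\,\Lambda_y(dv).
\end{equation}

Suppose that $\Lambda_y(\R\setminus\{0\})=0$ for $\nu$-almost all $y$. Then
$\alpha\mapsto\E\,\ell(\alpha g)$ is linear near $0$, contrary to (2). So there is
an $r\ge1$ such that $I:=\{v:1/r\le|v|\le r\}$ satisfies
$\int\Lambda_y(I)\,\nu(dy)>0$. Let $p_0(y)>0$ be a lower bound for the density of
$(g,y)$ on the strip $|g|\le2(r+1)/|\mu|$.

Fix $v\in I$ and a value of $g'$ with $|g'|\le1$. Since $\mu$ and $\mu+\alpha$ have
the same sign, the indicator in \eqref{eq:taylor} equals one exactly when $g$
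lies strictly between $v/\mu$ and $(v-\beta g')/(\mu+\alpha)$. This interval lies
in the strip. The integral of $|(\mu+\alpha)g+\beta g'-v|\,dg$ over it equals
$(\alpha v/\mu+\beta g')^2/(2|\mu+\alpha|)$. Tonelli's theorem gives
\[
 \E\,\ell(X)\ge\frac1{3|\mu|}\int p_0(y)\int_I
 \E\big[(\alpha v/\mu+\beta g')^2\one\{|g'|\le1\}\big]\,\Lambda_y(dv)\,\nu(dy).
\]
The cross term in the inner expectation vanishes by symmetry. That expectation
is therefore at least $c\min\{1,(r\mu)^{-2}\}\,t^2$. Hence
$\E\,\ell(X)\ge\kappa t^2$, with $\kappa>0$ independent of $t$, $h$, $n$, $K$, and
$x_0$.\qed

\begin{thebibliography}{99}\small
\bibitem{ABC} P.~Abdalla, R.~Balan, and J.~Chen. Uniform recovery of structured
signals from nonlinear observations: Improved error rates. arXiv:2604.20075,
2026.
\bibitem{ALPV} A.~Ai, A.~Lapanowski, Y.~Plan, and R.~Vershynin. One-bit
compressed sensing with non-Gaussian measurements. \emph{Linear Algebra Appl.}
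441, 2014.
\bibitem{ACL} P.~Alquier, V.~Cottet, and G.~Lecu\'e. Estimation bounds and sharp
oracle inequalities of regularized procedures with Lipschitz loss functions.
\emph{Ann. Statist.} 47, 2019.
\bibitem{BM} D.~Bartl and S.~Mendelson. On the structure of marginals in high
dimensions. arXiv:2603.17291, 2026.
\bibitem{CLL} G.~Chinot, G.~Lecu\'e, and M.~Lerasle. Robust statistical learning
with Lipschitz and convex loss functions. \emph{Probab. Theory Related Fields}
176, 2020.
\bibitem{D} S.~Dirksen. Tail bounds via generic chaining. \emph{Electron. J.
Probab.} 20, 2015.
\bibitem{DM} S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations
and robust one-bit compressed sensing. \emph{J. Eur. Math. Soc.} 23, 2021.
\bibitem{G} M.~Genzel. High-dimensional estimation of structured signals from
non-linear observations with general convex loss functions. \emph{IEEE Trans.
Inform. Theory} 63, 2017. Numbering refers to arXiv:1602.03436.
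\bibitem{GKi} M.~Genzel and C.~Kipp. Generic error bounds for the generalized
Lasso with sub-exponential data. arXiv:2004.05361, 2020.
\bibitem{GKu} M.~Genzel and G.~Kutyniok. The mismatch principle: The generalized
Lasso under large model uncertainties. arXiv:1808.06329, 2018.
\bibitem{GS20} M.~Genzel and A.~Stollenwerk. Robust 1-bit compressed sensing via
hinge loss minimization. \emph{Inf. Inference} 9, 2020.
\bibitem{GS23} M.~Genzel and A.~Stollenwerk. A unified approach to uniform signal
recovery from nonlinear observations. \emph{Found. Comput. Math.} 23, 2023.
\bibitem{Han} Q.~Han. Noisy linear inverse problems under convex constraints:
Exact risk asymptotics in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{JMPS} H.~C. Jung, J.~Maly, L.~Palzer, and A.~Stollenwerk. Quantized
compressed sensing by rectified linear units. \emph{IEEE Trans. Inform. Theory}
67, 2021.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
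Springer, 1991.
\bibitem{LD} K.-C. Li and N.~Duan. Regression analysis under link violation.
\emph{Ann. Statist.} 17, 1989.
\bibitem{M16} S.~Mendelson. Upper bounds on product and multiplier empirical
processes. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{M18} S.~Mendelson. Learning without concentration for general loss
functions. \emph{Probab. Theory Related Fields} 171, 2018.
\bibitem{MS} S.~J. Montgomery-Smith. The distribution of Rademacher sums.
\emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified
framework for high-dimensional analysis of $M$-estimators with decomposable
regularizers. \emph{Statist. Sci.} 27, 2012.
\bibitem{PV} Y.~Plan and R.~Vershynin. The generalized Lasso with non-linear
observations. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{R} M.~Rudelson. Random vectors in the isotropic position. \emph{J.
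Funct. Anal.} 164, 1999.
\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and
fast rates. \emph{Advances in Neural Information Processing Systems} 23, 2010.
\bibitem{T} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer, 2014.
\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi. Precise error analysis
of regularized $M$-estimators in high dimensions. \emph{IEEE Trans. Inform.
Theory} 64, 2018.
\bibitem{YN} Y.~Yi and M.~Neykov. Non-asymptotic bounds for the $\ell_\infty$
estimator in linear regression with uniform noise. \emph{Bernoulli} 30, 2024.
\bibitem{ZKSSS} L.~Zhou, F.~Koehler, P.~Sur, D.~J. Sutherland, and N.~Srebro. A
non-asymptotic Moreau envelope theory for high-dimensional generalized linear
models. \emph{Advances in Neural Information Processing Systems} 35, 2022.
\end{thebibliography}

\end{document}
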